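\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ind}{\mathbf 1}

\title{Almost Commuting Counterexamples to Matrix AM--GM:\\
Three Regimes and an Exponential Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how badly the expected-norm matrix arithmetic--geometric mean
inequality can fail when all pairwise commutators have relative norm at most
$\eps$. For products of $n$ out of $n$ positive semidefinite matrices, the
worst ratio of the with-replacement to the without-replacement mean keeps its
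unconstrained rate $e^{-n+o(n)}$ if and only if $\eps=e^{-o(n)}$. It is
$1-O(1/n)$ once $\eps\le2^{-n}n^{-11}$. For projections we determine the
whole trade-off. With $\eps=e^{-L}$, $1\le L\le n$, and $b=L/\log(en/L)$,
the worst ratio is
\[
 \frac{n!}{n^n}\exp\Bigl(\Theta\bigl(\sqrt n+\min\{b^2,\sqrt{nb}\}\bigr)\Bigr).
\]
There are thus three regimes, separated by $b=n^{1/4}$ and $b=n^{1/3}$.
In the first and third we find the exponent asymptotically: it is $2\sqrt n$
and $\sqrt{2nb}$, respectively. The dimension is unrestricted throughout.
\end{abstract}

\section{Introduction}

Take real symmetric positive semidefinite matrices $A_1,\ldots,A_n$, multiply
$n$ of them chosen at random, and record the operator norm of the product.
Call its expectation $W$ if the factors are sampled with replacement, and
$D_n$ if they are sampled without replacement. For commuting matrices, the
scalar arithmetic--geometric mean (AM--GM) inequality gives
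$W\ge\norm{n^{-1}\sum_iA_i}^n\ge D_n$. For general matrices the ratio
$R=W/D_n$ is at least $p_n=n!/n^n$, and Liu~\cite{liu} constructed
projections with $R\le p_ne^{4\sqrt n}$.

Liu also observed that exponential failure is compatible with commutators
of size $4/n$. That family stops being a counterexample when its commutators
fall below about $3.03/n$. We ask whether this scale belongs to the inequality
or only to the example. More precisely, how small can $R$ be if all
commutators are at most a prescribed $\eps$?

Two effects decide the answer. The first makes small commutators cheap. We
place a whole cell of labels at each vertex of a path, so that the small
overlap between neighboring vertices is paid once per cell. The second makes
them costly. Inside a cell, a sequence such as $(a,a',a)$ now has the same
product as $(a,a')$, and these extra surviving sequences increase $W$.
Interference between almost parallel projections can cancel them, but each
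additional repetition to be canceled costs a further power of $\eps$.
As $\eps$ decreases, complete cancellation becomes too expensive first near
the ends of the product and then throughout it.

Our main result, Theorem~\ref{thm:main}, determines the outcome for
projections at every scale. For commutators at most $\exp(-n^\alpha)$, it reads
\[
 \log\frac{\inf R}{p_n}=
 \begin{cases}
 (2+o(1))\sqrt n,&0\le\alpha\le1/4,\\[2pt]
 \Theta(n^{2\alpha}/\log^2n),&1/4<\alpha\le1/3,\\[2pt]
 (1+o(1))\sqrt{\dfrac{2n^{1+\alpha}}{(1-\alpha)\log n}},&1/3<\alpha<1.
 \end{cases}
\]
The first line is also the answer for projections with no commutator
constraint. For arbitrary positive semidefinite matrices,
Theorem~\ref{thm:psd} shows that the rate $e^{-n}$ survives exactly when
$\eps$ is subexponential. Exponential failure persists at $\eps=e^{-cn}$ for
small $c>0$, and it has disappeared at $\eps=2^{-n}n^{-11}$.

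Sections~\ref{sec:related} and~\ref{sec:prelim} give background and notation.
Sections~\ref{sec:cells} and~\ref{sec:upper} build and analyze the examples,
and Section~\ref{sec:lower} proves that they are optimal among projections.
Section~\ref{sec:psd} treats general positive semidefinite families.

\section{Related work}
\label{sec:related}

The comparison $W\ge D_n$ is the full-length case of Duchi's
variant~\cite{duchi} of a conjecture of Recht and R\'e~\cite{recht}.
Israel, Krahmer, and Ward~\cite{ikw} proved the variant for at most three
factors. Lai and Lim~\cite{lailim} refuted the original conjecture, and
De Sa~\cite{desa} refuted the variant using direct sums over permutations.
The closest work is~\cite{liu}. Its path-Gram family with overlap $\rho$ has
commutators of size about $\rho$. It attains the rate $e^{-n+o(n)}$ when
$n\rho\to\infty$, but eventually satisfies AM--GM when $\rho=\kappa/n$ and
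$\kappa<3.0269\ldots$ (Theorems 5.3 and 7.2 and Proposition 8.1 there).
Chao, Reichardt, Sutherland, and Vidick~\cite{crsv} showed that $n$ projections
with commutators at most $\eps\le1/(32n)$ are within $8n\eps$ of commuting
projections. Such an additive estimate does not by itself control $R$, because
both means can be far smaller than $\eps$.

We take the permutation direct sum from~\cite{desa}, and the path-supported
Gram matrix and the count of words with one run per label from~\cite{liu}.
The cancellation in Lemma~\ref{lem:filter} is a form of Richardson
extrapolation. Identity~\eqref{eq:telescope} is a discrete Duhamel formula,
and Lemma~\ref{lem:trotter} iterates the usual first-order Lie--Trotter
estimate. The main new ingredients are the realization of the cancellation
by almost commuting projections, and a randomized Duhamel expansion that
limits what any such cancellation can achieve.

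\section{Problem formulation and preliminaries}
\label{sec:prelim}

\subsection{The two means under a commutator constraint}

All norms are operator norms, and $[n]=\{1,\ldots,n\}$. For a \emph{word}
$w=(i_1,\ldots,i_m)$ of labels, write $A_w=A_{i_1}\cdots A_{i_m}$. Let $D_j$
be the mean of $\norm{A_w}$ over words of $j$ distinct labels, with $D_0=1$.
We always assume $D_n>0$. It is convenient to rescale the other mean:
\[
 Z=\frac W{p_n}=\frac1{n!}\sum_{w\in[n]^n}\norm{A_w},
 \qquad\text{so that}\qquad \frac R{p_n}=\frac Z{D_n}\ge1.
\]

A family is \emph{$\eps$-commuting} if
$\norm{[A_i,A_j]}\le\eps\max_k\norm{A_k}^2$ for all $i,j$, where
$[X,Y]=XY-YX$. Let $\mathcal C_n(\eps)$ be the infimum of $R$ over
$\eps$-commuting positive semidefinite families of any finite dimension.
Let $\mathcal P_n(\eps)$ be the same infimum over orthogonal projections.
Then $p_n\le\mathcal C_n(\eps)\le\mathcal P_n(\eps)\le1$. For $1\le L\le n$, put
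\[
 E_n(L)=\log\frac{\mathcal P_n(e^{-L})}{p_n}\in[0,n],
 \qquad b=\frac{L}{\log(en/L)}.
\]
Both $E_n(L)$ and $b$ are nondecreasing in $L$, and $b=o(n)$ exactly when
$L=o(n)$. The parameter $b$ will be the scale of a cell.

The value of $L$ may depend on $n$, and $f\ll g$ means $f=o(g)$. Asymptotic
estimates are asserted for sufficiently large $n$ and are uniform in the
matrices and their dimension.

\subsection{Words and patterns}

\begin{definition}
A \emph{run} of a word is a maximal block of equal consecutive labels. The
\emph{excess} $\ell$ is the length minus the number of distinct labels. The
number of \emph{revisits} $v$ is the number of runs minus the number of
distinct labels. The \emph{pattern} is the partition of the positions into
classes with equal labels.
\end{definition}

For example, $(1,1,2,1,3)$ has excess two and one revisit. A word in $[n]^n$
with excess $\ell$ omits exactly $\ell$ labels, and $n!/\ell!$ words share
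its pattern.

Once $i$ labels have appeared, a repeated letter either extends the current
run or makes one of $i-1$ possible revisits. Hence the sum of $z^\ell\theta^v$
over all patterns with exactly $m$ labels is
\begin{equation}
 F_m(z,\theta)=\prod_{i=1}^m\frac1{1-z-(i-1)\theta z}.
 \label{eq:gf}
\end{equation}
Write $F_m(z)=F_m(z,1)$. For $0<z<1/m$,
\begin{equation}
 F_m(z)\le\exp\left(\binom{m+1}2\frac z{1-mz}\right),
 \qquad [z^\ell]F_m(z)\ge\frac{(m^2/2)^\ell}{\ell!}.
 \label{eq:gfbounds}
\end{equation}
The second bound follows by comparing the coefficients of $(1-iz)^{-1}$
and $e^{iz}$.

\section{From cells to matrix products}
\label{sec:cells}

\subsection{Linking cells along a path}

A \emph{cell} on a label set $V$ consists of a Euclidean space $H$,
projections $(Q_a)_{a\in V}$ on $H$, and unit vectors $x,y\in H$. It is
\emph{plain} if $H=\R$ and $Q_a=x=y=1$.

Partition $[n]$ into consecutive intervals $V_1,\ldots,V_K$, each carrying a
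cell, and fix $0<\rho\le1/2$. On $\bigoplus_jH_j$ put
\[
 J=\sum_{j<K}y_jx_{j+1}^\top,\qquad G=I+\rho(J+J^\top).
\]
Since $\norm J\le1$, we have $G\succeq0$. Let $U_j$ be the restriction of
$G^{1/2}$ to $H_j$. The \emph{linked family} is $P_a=U_jQ_aU_j^\top$ for
$a\in V_j$. Plain cells with one label each recover the projections
in~\cite{liu}.

A \emph{visit} of a word is a maximal block of consecutive letters from one
cell. A visit to cell $j$ is a \emph{crossing} if it lies directly between
a visit to cell $j-1$ and a visit to cell $j+1$, in either order.

\begin{lemma}[Products in a linked family]
\label{lem:link}
The $P_a$ are projections. Commutators between different cells have norm at
most $\rho$, and commutators within a cell keep their norm. The product $P_w$
vanishes unless successive visits are to neighboring cells. If $w$ has $t$
visits, then
\begin{equation}
 \norm{P_w}\le\rho^{t-1}\prod_{\text{crossings }u}
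   |\langle x_{j(u)},Q_uy_{j(u)}\rangle|,
 \label{eq:link}
\end{equation}
where $j(u)$ is the cell crossed and descending crossings are read backwards.
Equality holds for $w=(1,\ldots,n)$ if the first and last cells are plain.
\end{lemma}

\begin{proof}
We have $U_j^\top U_j=I$, $U_j^\top U_{j+1}=\rho y_jx_{j+1}^\top$, and
$U_i^\top U_j=0$ for $|i-j|\ge2$. Substitute these identities into $P_w$.
Each change of cell gives $\rho$ or zero, each crossing gives the displayed
scalar, and every other visit gives a factor of norm at most one. For the
ordered word with plain end cells, the two remaining factors have norm one.
Finally, two projections satisfy
$\norm{[P,Q]}=\norm{PQ(I-P)}\le\norm{PQ}$.
\end{proof}

\subsection{A cell that cancels revisits}

A plain cell treats all words alike. The next cell blocks a crossing that
omits a label or has between one and $r$ revisits, although its projections
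almost commute.

\begin{lemma}[Revisit filter]
\label{lem:filter}
Let $m,r\ge1$ and $0<\rho\le1/2$. There are a cell on $m$ labels, with
commutators of norm at most $\rho$, and a number
$\tau\ge4^{-m}(\rho^2/(4r))^r$ such that, for nonempty $w$,
\[
 \langle x,Q_wy\rangle=
 \begin{cases}
 \tau\,\phi(v),&\text{$w$ uses all $m$ labels and has $v$ revisits},\\
 0,&\text{$w$ omits a label}.
 \end{cases}
\]
Here $\phi(0)=1$, $\phi(1)=\cdots=\phi(r)=0$, and
$|\phi(v)|\le\binom{v-1}r$ for $v>r$.
\end{lemma}

\begin{proof}
Put $q=1-\rho^2/(2r)$. For $0\le j\le r$, let $\Pi_a^{(j)}$ project onto the
unit vector $q^{j/2}e_0+\sqrt{1-q^j}\,e_a\in\R^{m+1}$. Vectors with different
labels have inner product $q^j$, so their projections have commutator norm
$q^j\sqrt{1-q^{2j}}\le\rho$. If $w$ has $t$ runs, then
$\langle e_0,\Pi^{(j)}_we_0\rangle=q^{jt}$.

Write $\prod_{i=1}^r(X-q^{m+i})=\sum_jc_jX^j$, and let
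$c=\sum_j|c_j|\le2^r$. Define
\[
 \Pi_a=\bigoplus_j\Pi_a^{(j)},\qquad
 x'=\bigoplus_j\sqrt{|c_j|/c}\;e_0,\qquad
 y'=\bigoplus_j\operatorname{sgn}(c_j)\sqrt{|c_j|/c}\;e_0.
\]
Then $\langle x',\Pi_wy'\rangle=c^{-1}\prod_{i=1}^r(q^t-q^{m+i})$.

On $(\R^2)^{\otimes m}$, let $\Pi_a'$ act as $e_1e_1^\top$ in factor $a$ and
as the identity elsewhere. These projections commute. For
$x'',y''=((e_1\pm e_2)/\sqrt2)^{\otimes m}$, the value
$\langle x'',\Pi'_wy''\rangle$ is $2^{-m}$ if every label occurs, and zero
otherwise.

Take $Q_a=\Pi_a\otimes\Pi_a'$, $x=x'\otimes x''$, and $y=y'\otimes y''$.
When every label occurs, $t=m+v$, so the formula holds with
\[
 \tau=\frac{q^{mr}}{2^mc}\prod_{i=1}^r(1-q^i),\qquad
 \phi(v)=\prod_{i=1}^r\frac{q^v-q^i}{1-q^i}.
\]
The bound on $\tau$ follows from $q^r\ge1/2$. For $v>r$, the value
$|\phi(v)|$ is $q^{r(r+1)/2}$ times the Gaussian binomial coefficient
$\binom{v-1}r_q$. The latter is a polynomial in $q$ with nonnegative
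coefficients whose sum is $\binom{v-1}r$.
\end{proof}

\subsection{Reducing the ratio to a count}

Suppose that $P_1\cdots P_n\ne0$, and that $P_w=0$ unless successive visits
of $w$ are to neighboring cells. The \emph{route} of a word with this property
is its sequence of visited cells. The \emph{surplus} $s$ is the number of
visits minus the number of distinct cells visited. The \emph{record} of the
word consists of its route, the pattern of its subword in each visited cell,
and the $s$ cuts that divide these subwords into visits. For the record of a
word in $[n]^n$, let $\omega$ be the largest value of
$\norm{P_w}/\norm{P_1\cdots P_n}$ among words with that record.

\begin{lemma}[Counting records]
\label{lem:records}
The family $\widehat P_a=\bigoplus_\sigma P_{\sigma(a)}$, where $\sigma$ ranges
over all permutations of $[n]$, has the same largest commutator norm as $P$,
and
\begin{equation}
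 \frac{R(\widehat P)}{p_n}\le\sum_{\text{records}}\frac{\omega}{\ell!}.
 \label{eq:records}
\end{equation}
There are at most $2n^{s+2}$ routes of surplus $s$. Given the route and the
cell patterns, there are at most $n^s$ choices of cuts.
\end{lemma}

\begin{proof}
The norm of a direct sum is the largest norm of a summand. This gives the
commutator claim. It also shows that $\norm{\widehat P_w}$ is the maximum of
$\norm{P_{w'}}$ over words $w'$ with the pattern of $w$. In particular,
$D_n(\widehat P)\ge\norm{P_1\cdots P_n}$. Each pattern is shared by $n!/\ell!$
words, and a record determines the pattern. This proves~\eqref{eq:records}.

A route through $c$ distinct cells has $c-1+s$ steps. It travels between its
extreme cells, so at least $c-1$ steps have one direction and at most $s$ have
the other. It is specified by its first cell, its length, that direction,
and the set of opposite steps. These have at most $n$, $n$, $2$, and $n^s$
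values. Each cut has at most $n$ positions.
\end{proof}

\section{Counterexamples with small commutators}
\label{sec:upper}

In both constructions, a word that skips a cell at an end of the path gains
a factor $1/\rho$. We therefore make the cells near the ends longer, so that
this gain requires many omitted labels.

\subsection{Plain cells}

\begin{proposition}
\label{prop:plain}
If $n^{1/3}\ll b\ll n$, then $E_n(L)\le(1+o(1))\sqrt{2nb}$.
\end{proposition}

\begin{proof}
Put $\lambda=\log(en/L)$. Then $\lambda\to\infty$, $L=b\lambda$, and
$b/n\le e^{1-\lambda}$. Fix $0<\delta<1$. At each end of $[n]$, form an
\emph{end zone} of $\lceil n/(b\lambda^5)\rceil$ cells of size
$\lceil b\lambda^2\rceil$. Fill the middle with cells of size
$\lceil(1+\delta)b\rceil$, enlarging one end cell to absorb the remainder.
Each end zone has between $n/\lambda^3$ and $2n/\lambda^3$ labels. All cells
have size at most $2b\lambda^2$, and
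\[
 K\le n/b=o(\sqrt{nb}),\qquad
 N:=\sum_j\binom{|V_j|+1}2=(1+\delta+o(1))\frac{nb}2.
\]
Link plain cells on these intervals with $\rho=e^{-L}$.

A record with $\nu$ unvisited cells has $\omega\le\rho^{s-\nu}$. The visited
cells form an interval, and the unvisited cells contain at most $\ell$ labels
in total. If $\ell<n/\lambda^3$, they therefore all lie in the end zones. Thus
\[
 \rho^{-\nu}\le\gamma_\ell^{\,\ell},\qquad
 \gamma_\ell=\begin{cases}
 e^{1/\lambda},&\ell<n/\lambda^3,\\
 e^{\lambda/(1+\delta)},&\ell\ge n/\lambda^3.
 \end{cases}
\]
The numbers of omitted labels in the cells can be chosen in at most
$\binom{K+\ell-1}\ell\le(1+\delta)^\ell(1+1/\delta)^K$ ways. For each choice
and each $0<z<1/(2b\lambda^2)$, there are at most
$z^{-\ell}\prod_jF_{|V_j|}(z)$ tuples of cell patterns with total excess
$\ell$. Also $\sum_s2n^{2s+2}\rho^s\le4n^2$. By~\eqref{eq:gfbounds} and
Lemma~\ref{lem:records},
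\[
 \frac{R(\widehat P)}{p_n}\le e^{o(\sqrt{nb})}\sum_\ell\frac1{\ell!}
 \left(\frac{(1+\delta)\gamma_\ell}{z_\ell}\right)^\ell
 \exp\left(\frac{Nz_\ell}{1-2b\lambda^2z_\ell}\right)
\]
for any choice of $z_\ell$ in that range.

For $\ell<n/\lambda^3$, take $z_\ell=N^{-1/2}$. Then $b\lambda^2z_\ell\to0$,
and these terms sum to at most $\exp((2+\delta+o(1))\sqrt N)$. For larger
$\ell$, take $z_\ell=1/(b\lambda^3)$. Now $Nz_\ell=O(\ell)$, so the $\ell$th
term is at most
\[
 \bigl(Ce^{\lambda/(1+\delta)}b\lambda^3/\ell\bigr)^\ell
 \le\bigl(Ce\lambda^6e^{-\delta\lambda/(1+\delta)}\bigr)^\ell
\]
for an absolute constant $C$. These terms sum to $o(1)$. Let $\delta\to0$.
\end{proof}

\subsection{Filtered cells}

For smaller $b$, the main contribution in the preceding count comes from words
with few revisits per cell. We remove those revisits by laying a filter over
each group of about $\log n$ cells.

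\begin{proposition}
\label{prop:filtered}
If $b\le n^{1/3}$, then $E_n(L)\le(2+o(1))\sqrt n+O(b^2)$.
\end{proposition}

\begin{proof}
By monotonicity we may assume $b\ge n^{1/5}$. Set
\[
 \rho=\tfrac12e^{-L},\qquad \beta=\lceil200b\rceil,\qquad
 r=\lceil\log_2n\rceil,\qquad h=\sqrt n+32\beta^2,\qquad z=1/h.
\]
Then $n^{1/5}\le\log(1/\rho)\le b\log n$, $r\beta\log n=o(h^{3/5})$, and
$h^{11/10}=o(n)$.

\emph{The family.} Each end zone consists of $\lceil\sqrt h\rceil$ cells of
size $\lceil h^{3/5}\rceil$. The middle consists of $M$ \emph{groups}, each
made of $r$ cells of size $\beta$. One end cell absorbs a remainder of fewer
than $r\beta$ labels. Let $P'$ link plain cells on all these $K$ intervals.
Let $P''$ link a coarser partition: one plain cell on each end zone, and the
filter of Lemma~\ref{lem:filter}, with $m=r\beta$, on each group. Use the
overlap $\rho$ in both. The projections $P_a=P_a'\otimes P_a''$ have
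commutators of norm at most $2\rho=e^{-L}$, and
\[
 \norm{P_1\cdots P_n}=\rho^K(\rho\tau)^M,\qquad
 \log\frac1{\rho\tau}\le2r\beta+4rb\log n.
\]
Cells, routes, and records below refer to the finer partition.

\emph{The weight of a record.} Call a group \emph{enclosed} if the route visits
cells on both sides of it. Every enclosed group has a crossing; choose one,
and let $v$ be its number of revisits. Suppose that $\nu$ cells are unvisited
and $\nu'$ groups are not enclosed. If $P_w\ne0$, then each chosen crossing
uses all the labels of its group, and Lemma~\ref{lem:link} gives
\begin{equation}
 \frac{\norm{P_w}}{\norm{P_1\cdots P_n}}
 \le\rho^{-\nu-1}(\rho\tau)^{-\nu'}\cdot\rho^s
       \prod_{\text{enclosed groups}}|\phi(v)|.
 \label{eq:weight}
\end{equation}
If $\ell<h^{11/10}$, both end zones are visited, so $\nu'=0$ and
$\nu\le\ell h^{-3/5}$. In all cases, $\nu\le\ell/\beta$ and
$\nu'\le\ell/(r\beta)+2$. Hence $\rho^{-\nu-1}(\rho\tau)^{-\nu'}$ is at most
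\begin{equation}
 \Gamma_\ell=e^{o(h)}\cdot\begin{cases}
 (1+o(1))^\ell,&\ell<h^{11/10},\\
 (e^2n^{1/40})^\ell,&\ell\ge h^{11/10}.
 \end{cases}
 \label{eq:gain}
\end{equation}

\emph{Summing over records.} Fix a route. We sum $z^\ell\prod|\phi(v)|$ over
the cell patterns, one group at a time. Call a group \emph{regular} if it is
enclosed and each of its cells is visited once. Its crossing is then its
entire subword. Each of its cell patterns has exactly $\beta$ labels, and $v$
is the sum of their revisit counts. Lemma~\ref{lem:filter} gives
$|\phi(v)|\le\ind_{v=0}+4^{-r}8^v$. By~\eqref{eq:gf},
\[
 F_\beta(z,8)\le(1-z)^{-\beta}e^{16\beta^2z}\le2(1-z)^{-\beta}.
\]
A regular group therefore contributes at most
\[
 F_\beta(z,0)^r+4^{-r}F_\beta(z,8)^r\le(1-z)^{-r\beta}(1+1/n).
\]
Together the regular groups contribute at most $e(1-z)^{-n}=e^{n/h+O(1)}$.

At most $s+2$ visited groups are not regular. For each of them use
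$|\phi(v)|\le n^r$ and $\sum_{k=1}^\beta F_k(z)\le n$, obtaining at most
$n^{2r}$. By~\eqref{eq:gfbounds}, each end cell contributes at most
$n\exp(O(h^{1/5}))$, so the end zones contribute $e^{o(h)}$. The sum over
routes and cuts, including the nonregular groups, is at most
$\sum_s2n^{2s+2}n^{2r(s+2)}\rho^s=e^{o(h)}$. Thus~\eqref{eq:weight} yields
\[
 \sum_{\text{records}}\frac{\omega z^\ell}{\Gamma_\ell}\le e^{n/h+o(h)}.
\]
By~\eqref{eq:gain}, $\Gamma_\ell h^\ell/\ell!\le e^{h+o(h)}$ for
$\ell<h^{11/10}$. For larger $\ell$, this quantity is at most
$e^{o(h)}(e^3n^{1/40}h^{-1/10})^\ell\le e^{o(h)}$, since $h\ge\sqrt n$.
Now~\eqref{eq:records} gives $E_n(L)\le n/h+h+o(h)$, as required.
\end{proof}

\section{Universal lower bounds and the three regimes}
\label{sec:lower}

Let $P_1,\ldots,P_n$ be any projections. Deleting a factor from an end of a
product cannot decrease its norm, so $D_j$ is nonincreasing in $j$. Keeping
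only the words without revisits gives
\begin{equation}
 Z\ge\sum_{\ell=0}^{n-1}\binom{n-1}\ell\frac{D_{n-\ell}}{\ell!}
 \ge e^{(2-o(1))\sqrt n}D_n,
 \label{eq:holds}
\end{equation}
where the last step uses $\ell=\lfloor\sqrt n\rfloor$.

Now suppose that the family is $\eps$-commuting, and put $\xi=2n^2\eps$.
If $w$ has length at most $2n$ and $u$ is any ordering of its distinct labels,
then sorting by adjacent transpositions gives
\begin{equation}
 \norm{P_w-P_u}\le\xi.
 \label{eq:sort}
\end{equation}
This error can be much larger than $D_n$. We therefore expand to order $k$,
with $k$ so large that the remainder is negligible even compared with $D_n$.

\subsection{An expansion into words with many repetitions}

The expansion cuts a prefix of length $m$ into at most $k$ intervals and
inserts random repetitions in each. Wherever the cuts fall, there are about
$m^2/(2k)$ or more ways to insert one repetition. The resulting words are thus
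spread over many terms of $Z$.

\begin{lemma}[Randomized expansion]
\label{lem:expansion}
For $0<\delta<1/3$ there is a constant $C_\delta$ with the following property.
Let $k,g$ be positive integers, and put $T=\lceil k/\delta\rceil$, $m=gT$, and
$\mu=m/\sqrt{2k}$. If $m+\mu\le n$ and
\begin{equation}
 (2n\xi)^kD_{n-m}\le D_n/2,
 \label{eq:hyp}
\end{equation}
then $\log(Z/D_n)\ge2(1-3\delta)\mu-C_\delta k$.
\end{lemma}

\begin{proof}
Take a uniformly random ordering of $[n]$. Split its first $m$ letters into
$T$ consecutive \emph{pieces} of length $g$, and let $Y$ be the product of the
remaining $n-m$ projections. Put $f(t)=(gt)^2/(2\mu)$.

For a string $u=u_1\cdots u_t$ of consecutive pieces and a \emph{budget}
$c\ge0$, let $M_c(u)$ be the average of $P_w$ over all words $w$ that have
excess $\lfloor\min\{c,f(t)\}\rfloor$ and whose first occurrences spell $u$.
Set $M_c(\emptyset)=I$ and
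\[
 \Delta_c(u)=M_c(u_1\cdots u_{t-1})P_{u_t}-M_c(u_1\cdots u_t).
\]
By~\eqref{eq:sort}, $\norm{\Delta_c(u)}\le2\xi$. Telescoping gives
\begin{equation}
 P_u=M_c(u)+\sum_{j=1}^t\Delta_c(u_1\cdots u_j)\,P_{u_{j+1}\cdots u_t}.
 \label{eq:telescope}
\end{equation}
Apply this identity to the first $m$ letters with budget $\mu$. In the $j$th
summand, apply it again to $P_{u_{j+1}\cdots u_t}$ with budget
$c-\min\{c,f(j)\}$. Continue until no letters remain or the term has $k$
factors $\Delta$. Finally, multiply on the right by $Y$.

At most $n^k$ terms have $k$ factors $\Delta$, and each has norm at most
$(2\xi)^k\norm Y$. By~\eqref{eq:hyp}, their expected norms sum to at most
$D_n/2$. In the other terms, expand each $\Delta$ into its two summands. This
produces at most $3^T$ signed averages of products. Fix one of them. Its cuts
and excesses do not depend on the random ordering.

This average divides the pieces into at most $k$ intervals, with lengths $t_i$
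summing to $T$ and with budgets $c_i$. In interval $i$, it chooses a uniform
pattern on $m_i\in\{gt_i,g(t_i-1)\}$ labels with excess
$\ell_i=\lfloor\min\{c_i,m_i^2/(2\mu)\}\rfloor$. By Cauchy--Schwarz,
$\sum_if(t_i)\ge m^2/(2\mu k)=\mu$. The budget is therefore exhausted:
$\sum_i\min\{c_i,f(t_i)\}=\mu$. Since $(t-1)^2\ge(1-\delta)t^2-1/\delta$,
\[
 \ell_i\ge(1-\delta)\min\{c_i,f(t_i)\}-\frac{g^2}{2\delta\mu}-1.
\]
Also $kg^2/(2\delta\mu)\le\delta\mu$, because $g\le\delta m/k$. Hence the total
excess $\ell=\sum_i\ell_i$ satisfies
\begin{equation}
 (1-2\delta)\mu-k\le\ell\le\mu.
 \label{eq:budget}
\end{equation}

Each word in this average has length $n+\ell$. Delete its last $\ell$ letters.
They all belong to $Y$, and the norm does not decrease. The resulting word in
$[n]^n$ determines the chosen patterns and the first $n-\ell$ entries of the
ordering. By~\eqref{eq:gfbounds}, interval $i$ has at least
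$(\mu\ell_i)^{\ell_i}/\ell_i!$ patterns, with $0^0=1$. Thus each word
in $[n]^n$ arises with probability at most
\[
 \frac{\ell!}{n!}\prod_i\frac{\ell_i!}{(\mu\ell_i)^{\ell_i}}
 \le\frac1{n!}\,\frac{\ell!}{\ell^\ell}\prod_i\frac{\ell_i!}{\ell_i^{\ell_i}}
 \le\frac{e^{-2(1-\delta)\ell+O_\delta(k)}}{n!}.
\]
The last step uses $j!/j^j=O_\delta(e^{-(1-\delta)j})$.
By~\eqref{eq:budget}, the expected norm of our average is at most
$Z\exp(-2(1-3\delta)\mu+O_\delta(k))$. There are at most
$3^T=e^{O_\delta(k)}$ averages, and their expected norms sum to at least
$D_n/2$.
\end{proof}

\subsection{Choosing the prefix}

In the middle regime we apply the lemma to a prefix of length proportional
to $b^3$. In the last regime we apply it to almost the entire product.

\begin{proposition}
\label{prop:lower}
There is an absolute constant $c>0$ such that $E_n(L)\ge cb^2$ for
$n^{1/4}\le b\le n^{1/3}$. If $n^{1/3}\ll b\ll n$, then
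$E_n(L)\ge(1-o(1))\sqrt{2nb}$.
\end{proposition}

\begin{proof}
Fix an $e^{-L}$-commuting family of projections. In both ranges, $\xi$ and
$2n\xi$ are $e^{-(1-o(1))L}$.

For the first claim, we may assume $Z\le e^{b^2}D_n$. Take $\delta=1/6$,
$k=\lfloor\eta b^2\rfloor$, and $g=\lfloor b/24\rfloor$, where $0<\eta<1$ is a
small constant. Then $m=6kg\le kb/4$, so $m+\mu\le n$. One term
of~\eqref{eq:holds} gives
\[
 D_{n-m}\le m!\,Z\le\exp\bigl(\tfrac14kb\log n+b^2\bigr)D_n.
\]
Since $L\ge(2/3-o(1))b\log n$, condition~\eqref{eq:hyp} holds. Moreover,
$\mu\sim\sqrt{\eta/32}\,b^2$. Lemma~\ref{lem:expansion} gives
$\log(Z/D_n)\ge(\sqrt\eta/6-C_{1/6}\eta)b^2$, and the coefficient is positive
for small $\eta$.

For the second claim, we may assume $W\le D_n$, since otherwise
$\log(Z/D_n)\ge n-o(n)$. We first show that
\begin{equation}
 D_n\ge\exp\bigl(-(1+o(1))nL/b\bigr).
 \label{eq:Dlower}
\end{equation}
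Let $u$ be a longest word with distinct labels and $\norm{P_u}\ge1/2$. Write
$j\ge1$ for its length, and put $\kappa=n/j$. By~\eqref{eq:sort}, each word $w$
of length $n$ in the labels of $u$ satisfies
$\norm{P_w}\ge\norm{P_wP_u}\ge1/4$. Thus $D_n\ge W\ge\kappa^{-n}/4$.

Suppose $j<n$. A word $u'$ of $j+1$ distinct labels has $\norm{P_{u'}}<1/2$,
and $\norm{P_{u'}}\le\norm{P_{u'}}^2+\xi$ by~\eqref{eq:sort}. Hence
$\norm{P_{u'}}\le2\xi$, and
$D_n\le(2\xi)^{\lfloor n/(j+1)\rfloor}\le(2\xi)^{\kappa/4}$. Comparing the two
bounds on $D_n$ gives $\kappa\le5(n/L)\log(4\kappa)$. As $n/L\to\infty$, this
implies $\log\kappa\le(1+o(1))\log(en/L)=(1+o(1))L/b$. The same bound is
trivial if $j=n$. This proves~\eqref{eq:Dlower}.

Now fix $0<\delta<1/3$, and take $k=\lceil(1+\delta)n/b\rceil$ and
$g=\lfloor(1-\delta)n/T\rfloor$. Then $m\sim(1-\delta)n$ and $\mu=o(n)$.
Condition~\eqref{eq:hyp} follows from~\eqref{eq:Dlower} and $D_{n-m}\le1$.
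Since $k=o(\sqrt{nb})$, Lemma~\ref{lem:expansion} gives
\[
 \log\frac Z{D_n}\ge
 \left(\frac{(1-3\delta)(1-\delta)}{\sqrt{1+\delta}}-o(1)\right)\sqrt{2nb}.
\]
Let $\delta\to0$.
\end{proof}

\subsection{The trade-off for projections}

\begin{theorem}[Three regimes]
\label{thm:main}
For sufficiently large $n$ and all $1\le L\le n$, with $b=L/\log(en/L)$,
\[
 \mathcal P_n(e^{-L})=\frac{n!}{n^n}
 \exp\Bigl(\Theta\bigl(\sqrt n+\min\{b^2,\sqrt{nb}\}\bigr)\Bigr),
\]
where the implied constants are absolute. Moreover,
\[
 E_n(L)\sim2\sqrt n\quad\text{if }b\ll n^{1/4},\qquad
 E_n(L)\sim\sqrt{2nb}\quad\text{if }n^{1/3}\ll b\ll n.
\]
\end{theorem}

\begin{proof}
For $b\le n^{1/3}$, combine Proposition~\ref{prop:filtered}
with~\eqref{eq:holds} and Proposition~\ref{prop:lower}. The last asymptotic
formula follows from Propositions~\ref{prop:plain} and~\ref{prop:lower}.
It holds along every sequence with $n^{1/3}\ll b\ll n$. Hence there is a
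constant $C$ such that $\sqrt{nb}\le E_n(L)\le2\sqrt{nb}$ whenever
$Cn^{1/3}\le b\le n/C$. For $n^{1/3}\le b\le Cn^{1/3}$, use monotonicity and
the estimates at the two endpoints. For $b\ge n/C$, use monotonicity and
$E_n(L)\le n$.
\end{proof}

The bound~\eqref{eq:holds} needs no commutator assumption. The infimum of $R$
over all projection families is therefore $p_ne^{(2+o(1))\sqrt n}$, and
commutators as small as $\exp(-n^{1/4})$ cost nothing at this precision.

\section{The exponential threshold for positive semidefinite matrices}
\label{sec:psd}

For general matrices, a repeated factor changes the product even in the
commuting case. We keep the telescoping identity but replace the averages
$M_c$ by exponentials of sums of logarithms.

\begin{lemma}
\label{lem:trotter}
Let $X_1,\ldots,X_N\succ0$ satisfy $\norm{X_i^{\pm1}}\le\Lambda$ and
$\norm{[X_i,X_j]}\le\zeta$. For an interval $J$, put
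$M_J=\exp(\sum_{i\in J}\log X_i)$. Deleting $k$ indices from $[N]$ leaves
$k+1$ possibly empty intervals $J$. Let $\Psi_k$ be the largest resulting
value of $\prod_J\norm{M_J}$. Then
\[
 \norm{X_1\cdots X_N}\le\sum_{k=0}^N(N^2\Lambda^3\zeta)^k\,\Psi_k.
\]
\end{lemma}

\begin{proof}
Two applications of $[\log X,Y]=\int_0^\infty(X+sI)^{-1}[X,Y](X+sI)^{-1}ds$
give $\norm{[\log X_i,\log X_j]}\le\Lambda^2\zeta$. For symmetric $S,H$,
\[
 e^Se^H-e^{S+H}=\int_0^1e^{(1-s)(S+H)}[e^{sS},H]\,e^{sH}ds.
\]
Here $\norm{[e^{sS},H]}\le\norm{[S,H]}\norm{e^S}^s$ and
$\norm{e^{S+H}}\le\norm{e^S}\norm{e^H}$, so the integral has norm at most
$\norm{[S,H]}\norm{e^S}\norm{e^H}$. Consequently,
\[
 \norm{M_{[i,j-1]}X_j-M_{[i,j]}}\le N\Lambda^3\zeta\,\norm{M_{[i,j-1]}}.
\]
Iterate~\eqref{eq:telescope} with these differences in place of $\Delta_c$,
until no letters remain. At most $N^k$ terms contain exactly $k$ differences.
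\end{proof}

\begin{theorem}[Exponential threshold]
\label{thm:psd}
The following statements hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] For every $\delta>0$ there is $c>0$ such that
$\mathcal C_n(e^{-cn})\le e^{-(1-\delta)n}$.
\item[(b)] For every $c>0$ there is $\delta>0$ such that
$\mathcal C_n(e^{-cn})\ge e^{-(1-\delta)n}$.
\item[(c)] $\mathcal C_n(2^{-n}n^{-11})\ge1-O(1/n)$.
\end{enumerate}
In particular, for $0<\eps_n\le1$, we have $\mathcal C_n(\eps_n)=e^{-n+o(n)}$
if and only if $\eps_n=e^{-o(n)}$.
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}, since $b\le L$. The last
assertion follows from (a), (b), monotonicity, and $\mathcal C_n\ge p_n$.
For (b) and (c), scale an $\eps$-commuting family so that
$\bar A=n^{-1}\sum_aA_a$ has norm one. Then
\[
 Z\ge W\ge\norm{\bar A^n}=1,\qquad \norm{A_a}\le n,\qquad
 \norm{[A_a,A_{a'}]}\le n^2\eps.
\]
We will use the tangent-line bound
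\begin{equation}
 \log X\preceq(\log\gamma-1)I+X/\gamma\qquad(X\succ0,\ \gamma>0).
 \label{eq:tangent}
\end{equation}

\emph{Proof of (c).} Put $X_a=A_a+n^{-2}I$, so that
$\sum_aX_a\preceq(n+1/n)I$. Apply Lemma~\ref{lem:trotter}, with $\Lambda=n^2$,
to a word $u$ of $m$ distinct labels. Using~\eqref{eq:tangent} with
$\gamma=k+1$ on each of the $k+1$ intervals gives
\[
 \Psi_k\le(k+1)^ne^{n+1/n-(m-k)}\le e^{n-m+1/n}(e2^n)^k.
\]
Since $e2^nn^{10}\eps=e/n$, we obtain $\norm{X_u}\le(1+O(1/n))e^{n-m}$.
Expand $A_a=X_a-n^{-2}I$ in a product of all $n$ matrices. In any order, that
product has norm at most $(1+O(1/n))(1+e/n^2)^n=1+O(1/n)$. As $W\ge1$, this
proves (c).

\emph{Proof of (b).} Let $\eps=e^{-cn}$. For an integer $q\ge2$, define
\[
 \sigma_i=\sum_{j=i}^{q-1}\frac{\log(j+1)}j\quad(1\le i\le q),\qquad
 \eta=e^{-1-\sigma_1},\qquad t=\lfloor n/q\rfloor.
\]
Since $\sigma_1=O(\log^2q)$, we can fix $q$ with $q^{-1}\log(eq/\eta)\le c/4$.
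Implied constants may now depend on $c$.

Let $u$ be a word of $t$ distinct labels, let $S$ be the mean of its $t$
matrices, and put $H=S+\eta I$. We claim that
\begin{equation}
 \norm{A_uH^{-t}}=O(1).
 \label{eq:local}
\end{equation}
Put $X_a=A_a+(\eta/n)I$. For a subsequence $u'$ of $u$ of length $m$, apply
Lemma~\ref{lem:trotter} to the $m+t$ factors of $X_{u'}H^{-t}$. Here
$N^2\Lambda^3\zeta=O(n^7e^{-cn})$. By~\eqref{eq:tangent} with $\gamma=q$,
and because $H\succeq\eta I$, every interval satisfies
\[
 \log\norm{M_J}\le t\log q+(n+1)/q+t\log(1/\eta)\le c(n+1)/4.
\]
The terms with $k\ge1$ therefore sum to $o(1)$. The logarithm is operator
concave and operator monotone~\cite[Chapter V]{bhatia}, and
$\sum_{a\in u'}X_a\preceq tH$. Hence
\[
 \sum_{a\in u'}\log X_a-t\log H\preceq m\log(t/m)I-(t-m)\log H
 \preceq(t-m)\log(e/\eta)I,
\]
with $m\log(t/m)=0$ for $m=0$. Thus $\norm{X_{u'}H^{-t}}\le2(e/\eta)^{t-m}$.
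Expanding $A_a=X_a-(\eta/n)I$ gives $\norm{A_uH^{-t}}\le2(1+e/n)^t$, which
proves~\eqref{eq:local}.

Fix $0\le i<q$ and put $m=(i+1)t$. Write a uniformly random product of $n-it$
distinct matrices as $A_uY$, where $u$ has length $t$ and $Y$ has $n-m$
factors. We have $H^{2t}\preceq4^t(S^{2t}+\eta^{2t}I)$. Together
with~\eqref{eq:local} and H\"older's inequality in an eigenbasis of $S$,
this gives
\[
 \norm{A_uY}\le O(2^t)
 \Bigl(\norm{S^mY}^{1/(i+1)}\norm Y^{i/(i+1)}+\eta^t\norm Y\Bigr).
\]
Each possible word for $Y$ has probability $m!/n!$. Expanding $S^m$
therefore gives $\mathbb E\norm{S^mY}\le m!\,t^{-m}Z$. Put $d_i=D_{n-it}/Z$.
Taking expectations, and using H\"older's inequality and Stirling's formula,
we obtain
\begin{equation}
 d_i\le e^{o(n)}(2/e)^t
 \Bigl((i+1)^td_{i+1}^{\,i/(i+1)}+e^{-\sigma_1t}d_{i+1}\Bigr).
 \label{eq:recursion}
\end{equation}
We have $d_q\le n^q=e^{o(n)}$ and $\sigma_q=0$. If
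$d_{i+1}\le\exp((i+1)\sigma_{i+1}t+o(n))$, then the sum in parentheses
in~\eqref{eq:recursion} is at most $\exp((\log(i+1)+i\sigma_{i+1})t+o(n))$.
For $i\ge1$, the coefficient of $t$ equals $i\sigma_i$, so the hypothesis
propagates downward from $d_q$ to $d_1$. For $i=0$, the coefficient is zero.
Hence $R/p_n=1/d_0\ge(e/2)^{n/q-o(n)}$, proving (b).
\end{proof}

\section{Discussion}

The commutator scale that governs exponential failure of matrix AM--GM is
itself exponential in $n$. It lies far below the scale $1/n$ at which $n$
projections become close to commuting ones. Between these scales, the price
of approximate commutativity for projections is set by the repetitions that
cannot be canceled. In the first regime these are consecutive repetitions.
In the second they are revisits within about $b^3$ positions of an end of the
product, and in the third they are revisits throughout it.

Several questions remain. We have not found the leading constant in the middle
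regime, or the supremum of those $c$ for which $\mathcal C_n(e^{-cn})$ decays
exponentially; Theorem~\ref{thm:psd} places the latter in $(0,\log2]$.
The lower bounds of Section~\ref{sec:lower} use $P_a^2=P_a$, so the subleading
behavior of $\mathcal C_n(\eps)$ may differ from that of $\mathcal P_n(\eps)$.
Finally, our examples have dimension at least $n!$, and we have not tried to
reduce it.

\end{document}
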